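\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Lev}{\operatorname{Lev}}
\newcommand{\ii}{\mathrm i}

\title{\bf Minimax rates for abundance estimation in spatial capture--recapture models with half-normal count detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial capture--recapture models explain unequal catchability by unobserved activity centers. We ask how accurately the abundance $N$ in a known bounded region can be estimated when the distribution of these centers is unrestricted. We consider a fixed array of $J$ traps that record Poisson counts with half-normal rates. The detection, time, and behavioral parameters are unknown and range over a compact set that allows for no behavioral effect. For every non-collinear array on a lattice, including every regular two-dimensional grid, we prove that the minimax relative error is
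\[
N^{-1/2}\exp\{(\log N)^{3/4+o(1)}\}.
\]
No non-collinear array has a larger exponent than $3/4$. For almost every array with $J\ge4$, the exponent is at most $1/2+1/(J-1)$, and for no array is it below $1/2$. Thus root-$N$ estimation is impossible, and six randomly placed traps are asymptotically better than any finite grid. If the traps are collinear or their locations are discarded, the minimax error decreases more slowly than any power of $N$. For non-collinear arrays, the upper bounds are attained by nonparametric maximum likelihood without a penalty, and by a confidence set that is valid for every $N$.
\end{abstract}

\section{Introduction}

Wildlife management depends on knowing how many animals live in a region. A complete count is seldom possible, so the number is usually inferred from repeated captures of identifiable individuals. We consider a population that is closed during the study. The main obstacle is that capture rates differ between individuals, between occasions, and before and after first capture (Otis et al., 1978).

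When individual differences are described by observed covariates, the covariate distribution need not be modeled. The conditional likelihood of Huggins (1989) eliminates it, and the empirical likelihood (EL) of Liu, Li, and Qin (2017) estimates it nonparametrically. Liu, Li, and Liu (2022) added behavioral effects and a stabilizing penalty to the EL method and obtained root-$N$ asymptotics. They closed by observing that conventional data may hold too little information for such models, that they had discarded the trap locations in their black bear example, and that the method should be extended to spatial data.

In a spatial model, the covariate is the animal's activity center (Efford, 2004; Borchers and Efford, 2008; Royle and Young, 2008). It is never observed, so leaving its distribution free, as EL does, produces a nonparametric mixture. The theory of such mixtures is discouraging. Abundance may be unidentifiable (Link, 2003) or have no informative upper confidence limit (Mao and Lindsay, 2007), and it remains hard to estimate when all rates are bounded away from zero (Wu and Yang, 2019). Spatial analyses therefore model the density of centers. Efford and Fewster (2013) examined the robustness of this practice by simulation, Seaton et al.\ (2026) used penalized splines, and Baer, Borchers, and Distiller (2026) derived likelihoods for a general density and several types of trap. We know of no published rate of convergence for abundance when the distribution of centers is unrestricted.

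We study this problem for count detectors with half-normal rates (Efford, Dawson, and Borchers, 2009), on a known bounded region and with a compact parameter set. There are three main results.

First, we determine the minimax rate for non-collinear arrays on a lattice. It is $N^{-1/2}\exp\{(\log N)^{3/4+o(1)}\}$, and the spatial analogue of the EL estimator attains it. Without the trap locations, the best rate is $N^{-c_N}$ with $c_N\asymp1/\log\log N$. All our lower bounds are proved at a known parameter value with no behavioral effect.

Second, we show that the rate depends on the arithmetic of the trap coordinates. Lattices have the worst exponent among non-collinear arrays. Almost every array of six or more traps has a smaller one, and the infimum of the exponent over all finite arrays is exactly $1/2$.

Third, we construct a weighting estimator that has the same upper bounds when the centers are arbitrary fixed points. It allows observed covariates and any behavioral response after the first occasion.

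Section~\ref{sec:lik} introduces the model and gives the likelihood and minimax results. Section~\ref{sec:wt} develops the weights on which the upper bounds rest. Section~\ref{sec:con} discusses the scope of the results. All proofs are in the supplementary material that follows it.

\section{Full likelihood inference}\label{sec:lik}

Traps at $x_1,\dots,x_J\in\R^2$ are operated on $K\ge1$ occasions. The $N$ individuals are independent. Their centers have an arbitrary common distribution $F$ on a known compact set $S\subset\R^2$ with nonempty interior. Let $Y_{jk}$ be the number of detections of an individual at trap $j$ on occasion $k$. Given its center $s$ and its earlier history, $Y_{1k},\dots,Y_{Jk}$ are independent Poisson variables with means
\begin{equation}\label{eq:model}
\exp\Big\{\beta^{(c)}_j+\beta^{(t)}_k+\beta^{(b)}f_k-\frac{|s-x_j|^2}{2\sigma^2}\Big\}.
\end{equation}
Here $f_k=1$ if the individual was detected before occasion $k$, and $f_k=0$ otherwise. The vector $\theta$ of all the $\beta$'s and $\sigma$ lies in a known compact set $\Theta$ on which $\sigma>0$. We write $\lambda(s;\theta)\in(0,\infty)^J$ for the means on the first occasion. The array, $K$, $S$, and $\Theta$ are fixed as $N$ grows.

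A non-collinear array is a \emph{lattice array} if it lies in a translate of a lattice in $\R^2$. Examples are any three non-collinear traps and any non-collinear subset of a rectangular or triangular grid.

To describe the opposite case, let $\bar x$ be the centroid of the traps and put
\[
\Omega_m=\Big\{\sum_j y_j(x_j-\bar x):\ y\in\Z_{\ge0}^J,\ \sum_jy_j=m\Big\}.
\]
A non-collinear array with $J\ge4$ is \emph{generic} if the following holds for some $c>0$. For every $\epsilon>0$ and all large multiples $m$ of $J$, each point of $[-cm,cm]^2$ is within $m^{-(J-3)/2+\epsilon}$ of $\Omega_m$. Lebesgue-almost every array with $J\ge4$ is generic (Lemma~\ref{lem:generic}). We define
\[
\gamma_*=\begin{cases}\min\{3/4,\ 1/2+1/(J-1)\}&\text{for generic arrays},\\ 3/4&\text{for all other non-collinear arrays}.\end{cases}
\]

\subsection{Full likelihood for spatial capture--recapture models}

Let $p_y(\theta,F)$ be the probability of the history $y\in\Z_{\ge0}^{JK}$, and let $\alpha=p_0(\theta,F)$. For each $y\ne0$ we observe the number $n_y$ of individuals with that history. With $n=\sum_{y\ne0}n_y$, the probability of the observed table is
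\[
\mathcal L(N,\theta,F)=\frac{N!}{(N-n)!\prod_{y\ne0}n_y!}\,\alpha^{N-n}\prod_{y\ne0}p_y(\theta,F)^{n_y}.
\]
Let $(\widehat N,\widehat\theta,\widehat F)$ maximize $\mathcal L$ over integers $N\ge n$, $\theta\in\Theta$, and all distributions on $S$, in the manner of Kiefer and Wolfowitz (1956). A maximizer exists because the space of $(\theta,F)$ is compact and $\alpha$ is bounded away from one. For $a\in(0,1)$, let $\bar y$ be the largest observed count, with $\bar y=0$ if $n=0$, and set
\begin{align*}
T_a&=(\bar y+1)^{JK}\log(n+1)+\log\{(n+1)(n+2)(\bar y+1)(\bar y+2)/a\},\\
\mathcal I_a&=\{N\ge n:\ \max_{\theta,F}\log\mathcal L(N,\theta,F)\ge-T_a\}.
\end{align*}
This calibration uses the Markov inequality argument that underlies universal inference (Wasserman, Ramdas, and Balakrishnan, 2020).

\begin{theorem}\label{thm:mle}
Let $(N_0,\theta_0,F_0)$ be the true value in model \eqref{eq:model}.

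(a) For every array and every $N_0$, $\pr(N_0\in\mathcal I_a)\ge1-a$.

(b) Suppose that the array is not collinear, and fix $\gamma>\gamma_*$ and $a$. For all $N_0$ above a threshold that does not depend on $(\theta_0,F_0)$, with probability at least $1-2/N_0$,
\[
\max\{|\widehat N-N_0|,\ \operatorname{diam}\mathcal I_a\}\le\sqrt{N_0}\exp\{(\log N_0)^\gamma\}.
\]
\end{theorem}

The theorem requires neither smoothness of $F_0$ nor identifiability of $\theta_0$. The procedures do not use $\gamma_*$.

\begin{remark}
Suppose that a nonpositive penalty, equal to $O_p(1)$ at $N_0$, is added to $\log\mathcal L$, as in Liu, Li, and Liu (2022). The penalized estimator then obeys the bound in (b) with probability tending to one. In the proof, one replaces $T$ by $T+\log N_0$.
\end{remark}

\subsection{Minimax rates}

Define the minimax relative error $\varepsilon_N$ as the infimum of those $\varepsilon$ for which some estimator $\check N$ satisfies
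\[
\pr(|\check N/N_0-1|>\varepsilon)\le1/4
\]
for all $N\le N_0\le2N$, all $\theta_0\in\Theta$, and all $F_0$.

\begin{theorem}\label{thm:minimax}
In model \eqref{eq:model}, suppose that $\Theta$ contains a point with $\beta^{(b)}=0$. As $N\to\infty$, the following hold, where $c$ and $C$ are positive constants.

(a) For every lattice array,
\[
\varepsilon_N=N^{-1/2}\exp\{(\log N)^{3/4+o(1)}\}.
\]
The upper bound holds for every non-collinear array.

(b) For every generic array, and hence for almost every array with $J\ge4$,
\[
\varepsilon_N\le N^{-1/2}\exp\{(\log N)^{1/2+1/(J-1)+o(1)}\}.
\]

(c) For every array, $\varepsilon_N\ge N^{-1/2}\exp\{c(\log N)^{1/2}\}$.

(d) If the array is collinear, or if only the counts $\sum_jY_{jk}$ of each detected individual are retained, then
\[
N^{-C/\log\log N}\le\varepsilon_N\le N^{-c/\log\log N}.
\]
\end{theorem}

Parts (a) and (d) measure the value of the trap locations: they raise the polynomial order of convergence from zero to $1/2$. By part (c), the root-$N$ theory for observed covariates has no uniform spatial counterpart. By parts (a) and (b), enlarging or refining a grid leaves the exponent at $3/4$. In contrast, if $J\ge6$, an arbitrarily small perturbation of the traps, drawn from a joint density, almost surely lowers it to $7/10$ or less.

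\section{Weighting estimators}\label{sec:wt}

\subsection{Preparation}

A Horvitz--Thompson estimator gives each individual a weight that vanishes if it is missed and has mean one. The usual weight is unavailable here because it depends on the center. We replace it by a function $\psi$ of the first-occasion counts $Z=(Y_{11},\dots,Y_{J1})$.

\begin{proposition}\label{prop:weights}
Suppose that the array is not collinear and $\gamma>\gamma_*$. There is an $L_0$ such that, for all $L\ge L_0$ and $\theta,\theta'\in\Theta$, some function $\psi=\psi_{\theta,\theta'}$ on $\Z_{\ge0}^J$ satisfies
\[
\psi(0)=0,\qquad\sup|\psi|\le\exp(L^\gamma),\qquad|\E\psi(Z)-1|\le e^{-L}
\]
whenever $Z$ has independent Poisson components with mean vector $\lambda(s;\theta)$ or $\lambda(s;\theta')$ for some $s\in S$.
\end{proposition}

One weight serves two parameter values at once. This lets us compare a fitted model with the true one without showing that their parameters are close.

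The proof constructs a holomorphic function that equals one at the origin and is very small on the surface $\lambda(S;\theta)$. For collinear traps, this surface contains a piece of a ray through the origin, and such a function must be very large. For non-collinear traps, the complexified surface is thin at the origin in the sense of potential theory. The idea that such thinness allows the origin to be separated comes from the work of Levenberg and Poletsky (1999) on the pluripolar hull of the curve $w=z^\alpha$ with irrational $\alpha$. For a lattice array, the complexified surface meets certain curves through the origin many times, and counting these intersections gives the lower bound $3/4$.

\subsection{Algorithm}

We now let the centers $s_1,\dots,s_{N_0}$ be arbitrary fixed points of $S$. Individual $i$ may also have a covariate $X_i$, recorded on detection. We assume only that the first-occasion vectors $Z_i$ are independent, with independent Poisson components and mean vectors $\lambda(s_i;\vartheta(X_i,\eta_0))$. Here $\eta_0$ is an unknown point of a known compact Euclidean set. The known map $\vartheta$ takes values in $\Theta$ and is Lipschitz in $\eta$, uniformly in $X$. Let $M$ be any upper bound for $N_0$.

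\begin{description}
\item[Step 0.] Set $L=\log M$, and choose a smallest $1/M$-net of the values of $\eta$.
\item[Step 1.] For all $\eta,\eta'$ in the net, calculate
\[
\widetilde N(\eta,\eta')=\sum_{i:\,Z_i\ne0}\psi_{\vartheta(X_i,\eta),\vartheta(X_i,\eta')}(Z_i).
\]
\item[Step 2.] Find the row $\widetilde\eta$ of this matrix whose entries have the smallest range.
\item[Step 3.] Report $\widetilde N=\widetilde N(\widetilde\eta,\widetilde\eta)$.
\end{description}

Step 2 is similar to the rule of Cui and Tchetgen Tchetgen (2024) for selecting among doubly robust estimators.

\begin{theorem}\label{thm:fixed}
In this setting, suppose that the array is not collinear and $\gamma>\gamma_*$. For all large $M$, all $N_0\le M$, and all centers, covariates, and $\eta_0$,
\[
\pr\big[|\widetilde N-N_0|\le\sqrt{N_0}\exp\{(\log M)^\gamma\}\big]\ge1-1/M.
\]
\end{theorem}

By conditioning on the centers, the theorem covers clustered and territorial populations, provided that detections are conditionally independent.

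\section{Conclusion and discussion}\label{sec:con}

Under the half-normal count model with non-collinear traps, total abundance can be estimated at nearly the parametric rate with no model for where the animals live. The remaining loss is unavoidable. We have identified its exponent for lattice arrays, and the infimum of that exponent over all arrays. The exact exponent of a generic array with a given number of traps remains open.

The results are asymptotic, and their constants may be large. They do not say at what population size an irregular array overtakes a grid, and the set $\mathcal I_a$ is conservative. The proofs rely on the half-normal form and on a known bounded region. They also need counts, so they do not cover binary detection records or a behavioral response within the first occasion.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
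\renewcommand{\thesection}{S\arabic{section}}

Throughout, $L$ is large. The positive constants $c,C$ may change from line to line. They depend only on the fixed features of the model and on fixed exponents such as $\gamma$ and $\epsilon$. We use multi-index notation, with $|y|=\sum_jy_j$ for a multi-index $y$. Auxiliary symbols are local to each subsection.

Taking $\sigma$ as the unit of length, with any fixed origin, we can write
\begin{equation}\label{eq:normal}
\lambda_j(s)=c_j\exp\{x_j\cdot s-q(s)\},\qquad q(s)=(s_1^2+s_2^2)/2,
\end{equation}
where $c\le c_j\le C$. This formula extends to $s\in\C^2$, with a bilinear dot product. All estimates are uniform in $\theta$, because $\sigma$ ranges over a compact subset of $(0,\infty)$.

\section{Proof of Proposition~\ref{prop:weights}}

\begin{lemma}\label{lem:g}
Let the array be non-collinear, and let $\gamma_*<\gamma<1$. For all large $L$ and all $\theta\in\Theta$, there is a function $g$, holomorphic near the polydisc $\{\max_j|\lambda_j|\le L\}$, such that $g(0)=1$, $|g|\le\exp(L^\gamma)$ on the polydisc, and $|g(\lambda(s;\theta))|\le e^{-2L}$ for $s\in S$.
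\end{lemma}

To deduce the proposition, apply the lemma to $\theta$ and to $\theta'$ with an exponent $\gamma'\in(\gamma_*,\min\{\gamma,1\})$. Put $B=\exp(L^{\gamma'})$, and let $f=\sum_zf_z\lambda^z$ be the product of the two functions. Then $f_0=1$, and Cauchy's estimate gives $|f_z|\le B^2L^{-|z|}$. Define
\[
\psi(z)=1-z!\,\re f_z\ I(|z|\le L).
\]
Thus $\psi(0)=0$, and $|\psi|\le1+B^2$ because $z!\le L^{|z|}$ for $|z|\le L$. For a Poisson vector with mean $\lambda$,
\[
1-\E\psi(Z)=e^{-\sum_j\lambda_j}\re\sum_{|z|\le L}f_z\lambda^z .
\]
On either surface, $|f|\le Be^{-2L}$, and the omitted terms contribute at most $B^2\sum_{m>L}(C/L)^m\le e^{-2L}$. The proposition follows.

The next two subsections prove Lemma~\ref{lem:g}.

\subsection{Non-collinear arrays}

We use the following form of the extension theorem of Ohsawa and Takegoshi (1987); see also Demailly (1992, proof of Proposition 3.1). If $\varphi$ is plurisubharmonic (psh) on the unit polydisc of $\C^3$ and $\varphi(0)=0$, then there is a holomorphic $g$ with $g(0)=1$ and $\int|g|^2e^{-\varphi}\le C$, where $C$ is an absolute constant. Our task is to construct a suitable psh weight.

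Keep three non-collinear traps and put the origin at their centroid, so that $x_1+x_2+x_3=0$. Divide each $\lambda_j$ by $c_j$. It suffices to bound $g$ on the polydisc of radius $L^2/2$ in these variables. Set
\[
r=2\log L,\qquad\rho=(Lr)^{1/4},\qquad\ell(\lambda)=-\tfrac13\log|\lambda_1\lambda_2\lambda_3|,
\]
\[
D=\{\lambda\in\C^3:\max_j|\lambda_j|<e^r\},\qquad A=\{\lambda\in D:\ell(\lambda)<5\rho\}.
\]
On $A$ we have $\ell>-r$ and $\big|\log|\lambda_j|\big|\le C\rho$.

\paragraph{Step 1: Counting sheets.}
The map $(w,s)\mapsto(we^{x_j\cdot s})_{j\le3}$ is a holomorphic covering of $(\C^*)^3$ by $\C^*\times\C^2$. We call the preimages of $\lambda$ its \emph{sheets}, and on each we put $q=q(s)$ and $\zeta=we^{q}$. Thus $\zeta=1$ means that $\lambda=\lambda(s)$.

Write $s=\xi+\ii y$. All sheets have the same $\xi$, and $y$ ranges over a coset of the lattice
\[
\Gamma=\{v\in\R^2:(x_j-x_1)\cdot v\in2\pi\Z\text{ for }j=2,3\}.
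\]
Since $\sum x_j=0$, we have $\log|w|=-\ell$ and $\log|\zeta|=\re q-\ell$. On $A$, $x_j\cdot\xi=\log|\lambda_j|+\ell\le6\rho$ for all $j$, so $t:=|\xi|\le C\rho$. We claim that
\begin{equation}\label{eq:count}
\sum_{\text{sheets with }|q|\le8\rho}(\rho+|s|^2)\le C\rho^2 .
\end{equation}
Indeed, $2\re q=t^2-|y|^2$ and $\im q=\xi\cdot y$. If $t\le8\sqrt\rho$, then $|y|^2\le C\rho$, so there are $O(\rho)$ terms, each $O(\rho)$. If $t>8\sqrt\rho$, let $y_\parallel$ and $y_\perp$ be the components of $y$ along and across $\xi$. Then $|y_\parallel|\le8\rho/t$ and $|y_\perp^2-t^2|\le17\rho$, so $\big||y_\perp|-t\big|\le17\rho/t$. There are therefore $O((1+\rho/t)^2)$ terms, each $O(t^2)$. This proves \eqref{eq:count}.

\paragraph{Step 2: A function on each sheet.}
Fix a smooth $\chi:\C\to[0,1]$ that equals one on $|z|\le1$ and has support in $|z|<2$. Fix a smooth $\chi_0:\R\to[0,1]$ that equals one on $[-3/2,\infty)$ and has support in $(-2,\infty)$. Define
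\[
\varphi_0(q)=L\,\chi(q/\rho)\,\chi_0(\re q/r)\log|1+4r/q|^2,\qquad
\varphi_1(q)=2(\log L)\,\chi\{q/(2\rho)\}.
\]
Both functions are nonnegative, since $|q+4r|\ge|q|$ for $\re q\ge-2r$. For $q\ne0$,
\begin{equation}\label{eq:lap}
|\Delta\varphi_0|\le CL,\qquad\text{and}\qquad|\Delta\varphi_0|\le CLr/\rho^3=C\rho\quad\text{if }\re q>-3r/2 .
\end{equation}
To see this, note that $\log|1+4r/q|$ is harmonic on $\{\re q>-2r,\ q\ne0\}$. It is bounded, with bounded gradient, for $-2r\le\re q\le-3r/2$. For $|q|\ge\rho$, it is $O(r/\rho)$ and its gradient is $O(r/\rho^2)$.

Put
\[
E_\varphi=\log\{|1-\zeta|^2+e^{-\varphi(q)}|1+\zeta|^2\},\qquad
v=\chi\{q/(4\rho)\}\,(E_{\varphi_1}+E_{\varphi_0+2\varphi_1}),
\]
and let $U(\lambda)$ be the sum of $v$ over the sheets of $\lambda\in A$. The sum is locally finite. Hence $U$ is continuous with values in $[-\infty,\infty)$, and it is smooth outside the analytic set on which some sheet has $q=0$. For $\varphi\ge0$ we have $E_\varphi\le E_0=\log(2+2|\zeta|^2)$. Each term is therefore at most $C\rho$, and $U\le C\rho^2$ by \eqref{eq:count}.

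\paragraph{Step 3: The Levi form.}
Fix a tangent vector $X$ at a point outside that analytic set. Write $df$ for the derivative of a holomorphic $f$ along $X$, and $\Lev u=\sum_{j,k}(\partial_j\bar\partial_ku)X_j\bar X_k$. Let
\[
\|X\|^2=\sum_j|X_j/\lambda_j|^2\asymp|d\log w|^2+|ds|^2 .
\]
On each sheet, $d\log\zeta=d\log w+dq$ and $dq=s\cdot ds$. Put $Q=|dq|^2+|d\log w|^2$, so that $Q\le C(1+|s|^2)\|X\|^2$. We shall prove that
\begin{equation}\label{eq:levi}
\Lev U\ge-C\rho\|X\|^2 .
\end{equation}
Convexity of $(u_1,u_2)\mapsto\log(e^{u_1}+e^{u_2})$ gives
\begin{equation}\label{eq:E}
\Lev E_\varphi\ge-\pi_\varphi|\Delta\varphi|\,|dq|^2,\qquad
\pi_\varphi=\frac{e^{-\varphi}|1+\zeta|^2}{|1-\zeta|^2+e^{-\varphi}|1+\zeta|^2}\le1,
\end{equation}
first for $\zeta\ne\pm1$ and then everywhere by continuity. There are four kinds of sheet with $|q|\le8\rho$.

(i) Suppose that $|q|\ge4\rho$. Then $v=2\chi\{q/(4\rho)\}E_0$. The function $E_0$ is psh and $O(\rho)$, and its complex derivative along $X$ is at most $|d\log\zeta|$ in modulus. The product rule gives $\Lev v\ge-CQ/\rho$.

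(ii) Suppose that $2\rho\le|q|<4\rho$. Then $\varphi_0=0$ and $|\Delta\varphi_1|\le C(\log L)/\rho^2$. By \eqref{eq:E}, $\Lev v\ge-CQ/\rho$.

(iii) Suppose that $|q|<2\rho$ and $|1-\zeta|>1/L$. Here $\varphi_1=2\log L$, so
\begin{equation}\label{eq:pos}
\Lev E_{\varphi_1}=\frac{4L^{-2}|d\zeta|^2}{(|1-\zeta|^2+L^{-2}|1+\zeta|^2)^2}\ge0 .
\end{equation}
Also $\pi_{\varphi_0+2\varphi_1}\le L^{-4}(1+2L)^2$. By \eqref{eq:lap} and \eqref{eq:E}, again $\Lev v\ge-CQ/\rho$.

(iv) Suppose that $|q|<2\rho$ and $|1-\zeta|\le1/L$. Then $\re q=\ell+\log|\zeta|>-3r/2$. Formula \eqref{eq:pos} still applies, and together with \eqref{eq:lap} and \eqref{eq:E} it gives
\begin{equation}\label{eq:close}
\Lev v\ge cL^2|d\log\zeta|^2-C\rho|dq|^2\ge c'L^2|d\log\zeta|^2-C'\rho|d\log w|^2 .
\end{equation}

By \eqref{eq:count}, the sheets of kinds (i)--(iii) contribute at least $-C\rho\|X\|^2$. So do those of kind (iv), if there are at most two of them.

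Otherwise, take three sheets of kind (iv), with $s^{(h)}=\xi+\ii y^{(h)}$ for $h=1,2,3$. Their values of $\re q$, and hence of $|y^{(h)}|^2$, differ by $O(1/L)$. The points $y^{(h)}$ cannot be collinear. If $y^{(2)}$ lay between the other two, then $|y^{(2)}|^2$ would fall below the corresponding average of $|y^{(1)}|^2$ and $|y^{(3)}|^2$ by $|y^{(2)}-y^{(1)}|\,|y^{(3)}-y^{(2)}|\ge c$. Consequently, the linear system
\[
d\log\zeta^{(h)}=d\log w+s^{(h)}\cdot ds,\qquad h=1,2,3,
\]
has a determinant whose modulus is at least the covolume of $\Gamma$. Its cofactors are $O(\rho^2)$, so $|d\log w|^2\le C\rho^4\sum_h|d\log\zeta^{(h)}|^2$. There are $O(\rho)$ sheets of kind (iv), so their negative terms in \eqref{eq:close} total at most $C\rho^6\sum_h|d\log\zeta^{(h)}|^2$. Since $\rho^6=o(L^2)$, the positive terms of the three chosen sheets absorb them. This proves \eqref{eq:levi}.

\paragraph{Step 4: Extension to the polydisc.}
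Since $\Lev\sum_j(\log|\lambda_j|)^2=\|X\|^2/2$, the function
\[
U_1=U+C\rho\sum_j(\log|\lambda_j|)^2
\]
is psh off the exceptional analytic set when $C$ is large. That set is removable, because $U_1$ is continuous into $[-\infty,\infty)$. Thus $U_1$ is psh on $A$, and $U_1\le C\rho^3$.

Suppose that $\ell=3\rho$. On a sheet with $|q|\le2\rho$, we have $|\zeta|\le e^{-\rho}$, so $v\ge-1$. On any other sheet, $\varphi_0=0$, so $v\ge-6\log L$. Hence $U_1\ge-C\rho\log L$ when $\ell=3\rho$. Choose $\delta=C\rho^3$ so that $U_1\le\delta$ on $A$ and $U_1\ge-\delta$ on $\{\ell=3\rho\}$.

As $\ell$ is pluriharmonic on $A$, the function $W=U_1+2\delta+4\delta(3-\ell/\rho)$ is psh. It is positive near $\{\ell=3\rho\}$ and negative for $\ell\ge4\rho$. Therefore
\[
V=\begin{cases}W,&\ell\le3\rho,\\ \max(W,0),&3\rho<\ell<5\rho,\\ 0,&5\rho\le\ell\le\infty\end{cases}
\]
is psh on all of $D$. It satisfies $V(0)=0$ and $V\le C\rho^3$.

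Let $s_0\in S$, and let $\lambda$ be within $e^{-L}$ of $\lambda(s_0)$. Then $\ell=O(1)$, and one sheet has $|q|\le C$ and $|1-\zeta|\le Ce^{-L}$. On that sheet $\varphi_0\ge2L$, so $v\le-2L+C$. Hence $V(\lambda)\le-2L+C\rho^3\le-L$.

\paragraph{Step 5: The holomorphic function.}
Apply the extension theorem to $11V$, after rescaling $D$. We obtain $g$ with $g(0)=1$ and $\int_D|g|^2e^{-11V}\le Ce^{6r}$. The mean value inequality on the ball of radius $e^{-L}$ gives
\[
|g(\lambda(s_0))|^2\le Ce^{6L+6r-11L}\le e^{-4L}.
\]
The same inequality on balls of radius $L^2/4$ gives
\[
|g|\le\exp(C\rho^3)\le\exp\{C(L\log L)^{3/4}\}
\]
on the polydisc of radius $L^2/2$. This proves Lemma~\ref{lem:g} for $\gamma>3/4$. \qed

\subsection{Generic arrays}

\begin{lemma}\label{lem:generic}
For $J\ge4$, almost every array is generic.
\end{lemma}

\begin{proof}
Let $p=J-3$. Let $A$ be the $2\times p$ matrix of coordinates of $x_j-x_1$, $j\ge4$, in the basis $x_2-x_1,x_3-x_1$. Write $\langle\cdot\rangle$ for the sup-norm distance to $\Z^2$. By the Borel--Cantelli lemma, for almost every $A$ and each $\epsilon>0$, we have $\langle Au\rangle\ge c\|u\|_\infty^{-p/2-\epsilon}$ for all nonzero $u\in\Z^p$.

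We use the following transference theorem (Cassels, 1957, Chapter V, Theorem VI). Suppose that no nonzero integer $u$ has $\|u\|_\infty<H$ and $\langle Au\rangle<\delta$, and put $h=(\lfloor H^{-p}\delta^{-2}\rfloor+1)/2$. Then for each $x\in\R^2$, some integer $u$ has $\|u\|_\infty\le hH$ and $\langle Au-x\rangle\le h\delta$.

Here we may take $\delta=cH^{-p/2-\epsilon}$, so that $h=O(H^{2\epsilon})$. Since $\epsilon$ is arbitrary, for all $c_1,\epsilon'>0$ and all large $m$, the points $Au$ with $\|u\|_\infty\le c_1m$ are $m^{-p/2+\epsilon'}$-dense modulo $\Z^2$. Thus each point of $[-c_1m,c_1m]^2$ is within $Cm^{-p/2+\epsilon'}$ of some $\sum_ju_jx_j$, where the integers $u_j$ sum to zero and $|u_j|\le Cc_1m$. Take $c_1$ small and $y_j=m/J+u_j\ge0$.
\end{proof}

Now let the array be generic, with its centroid at the origin. Fix a small $\epsilon>0$, and let $m$ be the least multiple of $J$ exceeding $L^{2/(J-1)+\epsilon}$. Then $\Omega_m$ is $o(m/L)$-dense in $[-cm,cm]^2$. Put
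\[
k=\big\lceil\{L/(m\log L)\}^{1/2}\big\rceil,\qquad h=\lceil4mk\log L\rceil,\qquad\tau_j=mj^2\quad(1\le j\le k).
\]
Then $kh\ge4L$, $\tau_k=o(L)$, and $h\log L\le C(mL)^{1/2}(\log L)^{3/2}=o(L)$.

\paragraph{Step 1: An approximation in one variable.}
We use Hermite's contour integral for exponential polynomials, with nodes $\tau_j$. Let $\Phi(\tau)=\prod_{j\le k}(1-\tau/\tau_j)^{-h}$. By the residue theorem,
\begin{equation}\label{eq:hermite}
\frac1{2\pi\ii}\oint_{|\tau|=4\tau_k}e^{-\tau q}\Phi(\tau)\frac{d\tau}\tau=1+\sum_{j\le k}e^{-\tau_jq}A_j(q),
\end{equation}
where each $A_j$ is a polynomial of degree less than $h$. For $q=q(s)$ with $s\in S$, the left side has modulus at most $3^{-kh}e^{C\tau_k}\le e^{-3L}$.

To bound $A_j$, observe that
\[
\prod_{i\ne j}|1-j^2/i^2|^{-1}=\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}=2\prod_{i=1}^j\Big(1-\frac j{k+i}\Big)\le2e^{-j^2/(2k)},
\]
and that $\sum_{i\ne j}|i^2-j^2|^{-1}\le4$. On the circle $|\tau-\tau_j|=1/2$, it follows that $|\Phi(\tau)|\le(C\tau_k)^he^{-hj^2/(2k)}$. Let $\|\cdot\|_1$ denote the sum of the absolute coefficients of a polynomial. Expanding $e^{-(\tau-\tau_j)q}$ in the residue at $\tau_j$ gives
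\begin{equation}\label{eq:Aj}
\|A_j\|_1\le L^{Ch}L^{-2\tau_j}.
\end{equation}

\paragraph{Step 2: Replacing polynomials by exponentials.}
Choose $R\asymp m$ so that $\mathcal N=\{u\in[-\pi,\pi]^2:Ru\in\Omega_m\}$ is $o(1/L)$-dense in that square. Let $d=\lceil C_1L\rceil$, with a large constant $C_1$. Let $\mathcal T$ be the space of trigonometric polynomials of degree at most $2d$ in each variable. Bernstein's inequality implies that $\|T\|_\infty\le2\max_{\mathcal N}|T|$ for $T\in\mathcal T$. Put $W(u)=\{\cos(u_1/2)\cos(u_2/2)\}^{2d}$.

For $s\in S$, expand $\exp(Rs_1\arcsin v_1+Rs_2\arcsin v_2)$ in powers of $v$. The absolute coefficients sum to at most $e^{CR}$. Truncate at total degree $d$, substitute $v_i=\sin u_i$, and call the result $P_s(u)$. Then $WP_s\in\mathcal T$, and $P_s(u)-e^{Ru\cdot s}=O(|u|^{d+1})$ at zero. Moreover,
\begin{equation}\label{eq:trig}
W(u)\,|P_s(u)-e^{Ru\cdot s}|\le e^{CR-cd}\qquad\text{on }[-\pi,\pi]^2 .
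\end{equation}
For $\|u\|_\infty\le\pi/4$, this follows from $|v_i|\le2^{-1/2}$. Elsewhere it follows from $W\le\{\cos(\pi/8)\}^{2d}$.

Let $P$ be a polynomial on $\R^2$ of degree at most $2h\le d$. The functional
\[
T\mapsto P(R^{-1}\nabla)(T/W)(0)
\]
on $\mathcal T$ sends $WP_s$ to $P(s)$. On the complex polydisc of radius $1/d$, we have $|T|\le C\|T\|_\infty$ and $|W|\ge c$. By Cauchy's estimate, the functional has norm at most $L^{Ch}\|P\|_1$. By the Hahn--Banach theorem, it equals $\sum_{u\in\mathcal N}\omega_uT(u)$ for some weights with $\sum|\omega_u|\le2L^{Ch}\|P\|_1$. From \eqref{eq:trig},
\[
\Big|P(s)-\sum_{u\in\mathcal N}\omega_uW(u)e^{Ru\cdot s}\Big|\le2L^{Ch}\|P\|_1e^{CR-cd}\qquad(s\in S).
\]

\paragraph{Step 3: The polynomial $g$.}
In \eqref{eq:hermite}, replace each $A_j(q(s))$ by this exponential sum. If $x\in\Omega_m$, then $x\in\Omega_{\tau_j}$, as we may add equal counts to all traps. By \eqref{eq:normal}, $e^{x\cdot s-\tau_jq(s)}$ is therefore the value at $\lambda(s)$ of a monomial $\prod_i(\lambda_i/c_i)^{y_i}$ of degree $\tau_j$. The result is a polynomial $g(\lambda)$ with $g(0)=1$. If $C_1$ is large, then $|g(\lambda(s))|\le e^{-2L}$ on $S$.

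On the polydisc of radius $L$, a monomial of this kind has modulus at most $L^{2\tau_j}$. By \eqref{eq:Aj},
\[
\log|g|\le Ch\log L\le L^{1/2+1/(J-1)+\epsilon}
\]
there. This completes the proof of Lemma~\ref{lem:g}. \qed

\section{Proofs of Theorems~\ref{thm:mle} and \ref{thm:fixed}}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
At most $(n+1)^{(\bar y+1)^{JK}}$ tables have given values of $n$ and $\bar y$. Hence the sum of $e^{-T_a}$ over all tables is at most $a$. Since $\mathcal L(N_0,\theta_0,F_0)$ is the probability of the table, $\pr\{\mathcal L(N_0,\theta_0,F_0)<e^{-T_a}\}\le a$. This proves (a).

For (b), put $T=T_{1/N_0}$. Suppose that $\mathcal L(N,\theta,F)\ge e^{-T}$, and write $\nu_y=Np_y(\theta,F)$ and $n_0=N-n$. The multinomial probability of $(n_y)$ under its own frequencies is at most one, so $\sum_yn_y\log(n_y/\nu_y)\le T$. The inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ gives $\sum_{y\ne0}(\sqrt{n_y}-\sqrt{\nu_y})^2\le T$. Therefore
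\[
\sum_{y\ne0}|n_y-\nu_y|\le\sqrt T(2\sqrt n+\sqrt T),\qquad N(1-\alpha)\le(\sqrt n+\sqrt T)^2 .
\]
As $1-\alpha\ge c$, we also have $N\le C(n+T)$.

Let $(N',\theta',F')$ be a second point whose likelihood is at least $e^{-T}$. Take $\psi_{\theta,\theta'}$ from Proposition~\ref{prop:weights}, with $L=\log N_0$ and an exponent $\gamma'\in(\gamma_*,\gamma)$, and regard it as a function of the history. Then $|\sum_{y\ne0}\psi(y)\nu_y-N|\le N/N_0$, and likewise for the second point. Subtraction gives the deterministic bound
\begin{equation}\label{eq:two}
|N-N'|\le2\exp\{(\log N_0)^{\gamma'}\}\sqrt T(2\sqrt n+\sqrt T)+C(n+T)/N_0 .
\end{equation}

Every count is conditionally Poisson with a bounded mean, so $\pr(\bar y\ge l)\le N_0JKC^l/l!$. With probability at least $1-1/N_0$, we thus have $\bar y\le\log N_0$ and $T\le(\log N_0)^{JK+2}$. On this event, \eqref{eq:two} shows that $\mathcal I_{1/N_0}$ has diameter at most $\sqrt{N_0}\exp\{(\log N_0)^\gamma\}$. This set contains $\mathcal I_a$ once $N_0\ge1/a$. By (a), with probability at least $1-1/N_0$ it contains $N_0$, and then it also contains $\widehat N$.
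\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Use weights with an exponent $\gamma'\in(\gamma_*,\gamma)$, and put $B=\exp\{(\log M)^{\gamma'}\}$. Let $\eta_*$ be a net point within $1/M$ of $\eta_0$. The laws of $Z_i$ under $\eta_*$ and $\eta_0$ are within $C/M$ in total variation. Hence every entry in the row or column of $\eta_*$ has mean within $CBN_0/M\le CB$ of $N_0$.

There are at most $M^C$ such entries. By Hoeffding's inequality, with probability at least $1-1/M$, all of them are within $\delta=CB(N_0\log M)^{1/2}$ of $N_0$. The row of $\eta_*$ then has range at most $2\delta$, and so does the row of $\widetilde\eta$. It follows that
\[
|\widetilde N-N_0|\le|\widetilde N(\widetilde\eta,\widetilde\eta)-\widetilde N(\widetilde\eta,\eta_*)|+|\widetilde N(\widetilde\eta,\eta_*)-N_0|\le3\delta.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}

The upper bounds in (a) and (b) follow from Theorem~\ref{thm:mle} and Lemma~\ref{lem:generic}.

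For the lower bounds, fix $\theta\in\Theta$ with $\beta^{(b)}=0$. An individual's totals at the $J$ traps are independent Poisson variables given $s$. Their allocation among occasions does not depend on $s$, so the totals are sufficient. In this section $\lambda(s)$ denotes their mean vector, which again has the form \eqref{eq:normal}. When locations are discarded, the grand total is sufficient, and $\lambda(s)$ denotes its scalar mean.

\subsection{Reduction to an extremal problem}

Let $\kappa=\min_{j}\min_{s\in S}\lambda_j(s)$. For a real polynomial $G=\sum_yg_y\lambda^y$, put $\|G\|^2=\sum_yg_y^2\,y!\,\kappa^{|y|}$. Let $\mathcal G_L$ be the set of $G$ with $\|G\|\le1$ and $\sup_S|G\circ\lambda|\le e^{-L}$. By the Cauchy--Schwarz inequality, every $G\in\mathcal G_L$ satisfies
\begin{equation}\label{eq:growth}
|G(\lambda)|\le\exp\Big\{\sum_j|\lambda_j|^2/(2\kappa)\Big\}\qquad\text{for all complex }\lambda.
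\end{equation}
The next lemma is a dual form of Le Cam's two-point method, in the spirit of Polyanskiy and Wu (2019).

\begin{lemma}\label{lem:dual}
Let $L=(\log N)/2$. Suppose that $|G(0)|\le b_N$ for all $G\in\mathcal G_L$, where $b_N\to0$. Then $\varepsilon_N\ge c/(b_N\sqrt N\log N)$ for large $N$.
\end{lemma}

\begin{proof}
Write $b=b_N$. By homogeneity, $|G(0)|\le b(\|G\|+\sqrt N\sup_S|G\circ\lambda|)$ for all real polynomials $G$. The Hahn--Banach and Riesz theorems give
\[
G(0)=\langle G,H\rangle+\int_SG\circ\lambda\,d\mu_0,
\]
where $H$ lies in the Hilbert space completion, $\|H\|\le b$, and the signed measure $\mu_0$ has total variation $\|\mu_0\|\le b\sqrt N$. Taking $G=\lambda^y$, we find that the moments $m_y=\int\lambda^y\,d\mu_0$ satisfy
\[
|m_0-1|\le b,\qquad\sum_{y\ne0}\frac{m_y^2}{y!\,\kappa^{|y|}}\le b^2 .
\]

For $u>0$, let $d\mu=u\exp(\sum_j\lambda_j)\,d\mu_0$. Its total mass is $\delta=u\sum_ym_y/y!=u\{1+O(b)\}$. Choose $u$ so that $N\delta=\lfloor\sqrt N/(b\log N)\rfloor$. Then $\delta\le\|\mu\|=O(1/\log N)$. With any distribution $F_*$ on $S$, define
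\[
F=|\mu|+(1-\|\mu\|)F_*,\qquad F'=(F+\mu)/(1+\delta),\qquad N'=N(1+\delta).
\]
Both $F$ and $F'$ are probability distributions, and $N'\le2N$ is an integer.

Let $\nu_y$ and $\nu_y'$ be the expected frequencies of the totals under $(N,F)$ and $(N',F')$. Then $\nu'_y-\nu_y=Num_y/y!$ and $\nu_y\ge cN\kappa^{|y|}/y!$. Hence
\begin{equation}\label{eq:chi}
\sum_{y\ne0}(\nu'_y-\nu_y)^2/\nu_y\le CNu^2b^2\to0 .
\end{equation}

Under both models, $n$ is binomial with a success probability bounded away from zero and one. By \eqref{eq:chi}, the two means differ by $o(\sqrt N)$. Since $N'/N\to1$, the ratio of the variances tends to one. By the local limit theorem, the total variation distance between the two laws of $n$ tends to zero.

Given $n\le2N$, the observed totals are independent, with probabilities proportional to $(\nu_y)_{y\ne0}$ or $(\nu_y')_{y\ne0}$. By \eqref{eq:chi}, these two distributions have squared Hellinger distance $o(1/N)$. Thus the distance between the two laws of the whole data also tends to zero. The events $|\check N/N-1|\le\delta/3$ and $|\check N/N'-1|\le\delta/3$ are disjoint, so they cannot each have probability at least $3/4$ under the respective models. Therefore $\varepsilon_N\ge\delta/3$.
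\end{proof}

For $G\in\mathcal G_L$, put $f(s)=G(\lambda(s))$. We need two facts about the propagation of smallness.

(P1) On each fixed compact subset of $\C^2$, $|f|\le Ce^{-cL}$. Indeed, $f$ is entire, locally bounded uniformly in $G$ by \eqref{eq:growth}, and at most $e^{-L}$ in modulus on a real square. Apply the two-constants theorem in each variable in turn.

(P2) Let $p\ge1$, and let $\phi$ be holomorphic on $|\arg z|<\pi/(2p)$. Suppose that $|\phi|\le C$ on this sector and $|\phi|\le Ce^{-cL}$ on its part with $|z|\le3$. Then
\[
|\phi(z)|\le C\exp(-c'L|z|^{-p})\qquad\text{for }|z|\ge3,\ |\arg z|\le\pi/(4p).
\]
To prove this, put $u=z^p$. The disc $|u-1|\le|u+1|/2$ lies in $|u|\le3$. On the rest of the half-plane $\re u>0$, the maximum principle gives
\[
\log|\phi/C|\le\frac{cL}{\log2}\log\Big|\frac{u-1}{u+1}\Big|\le-\frac{2cL}{\log 2}\,\frac{\re u}{|u+1|^2}.
\]

\subsection{The lower bound for lattice arrays}

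Fix $p\in(1,2)$. Put the origin at a trap, so that all $x_j$ lie in a lattice. Its dual consists of the vectors whose inner product with every lattice vector is an integer. Rotate the axes so that the dual contains $(d,0)$ with $d>0$, and choose another dual vector $v=(v_1,v_2)$ with $v_2>0$.

\paragraph{Step 1: Smallness far from $S$.}
Put $z=s_1-\ii s_2$, $z'=s_1+\ii s_2$, and $\omega_j=(x_{j1}+\ii x_{j2})/2$. Then $q=zz'/2$, and
\[
\lambda_j(s)=c_j\exp\{\bar\omega_jz'-z(z'/2-\omega_j)\}.
\]
Fix a constant $M>\max_jx_{j1}$ with $dM\in\Z$, so large that $|\arg(z'/2-\omega_j)|\le\pi/2-\pi/(2p)$ for all $j$ whenever $|z'-M|\le1$. For each such $z'$, the $\lambda_j$ are uniformly bounded on the sector $|\arg z|<\pi/(2p)$. By \eqref{eq:growth}, so is $f$. Facts (P1) and (P2) give
\begin{equation}\label{eq:far}
|f(s)|\le C\exp(-cL|z|^{-p})\quad\text{if }|z'-M|\le1,\ |z|\ge3,\ |\arg z|\le\pi/(4p).
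\end{equation}

\paragraph{Step 2: Many such points lie on one curve through the origin.}
The numbers $e_j=d(M-x_{j1})$ are positive integers. Let
\[
\phi(\tau)=G(c_1\tau^{e_1},\dots,c_J\tau^{e_J}).
\]
Then $\phi(0)=G(0)$, and $|\phi|\le C$ for $|\tau|\le1$.

Put $\rho=L^{1/4}$, and fix a small $c_0>0$. Consider all pairs $(k,t)$ such that $k\in[\rho,2\rho]$ is an integer, $t\in[0,c_0\rho]$, and $t+kMv_1\in\Z$. Their number is of order $\rho^2$. For each pair, using the principal square root, define
\[
y=2\pi kv_2,\qquad s_1=M+(y^2+M^2+4\pi\ii t)^{1/2},\qquad s_2=\ii y,
\]
\[
u=s_1-2\pi\ii kv_1,\qquad\tau=e^{-u/d}.
\]
Then $s=(u,0)+2\pi\ii kv$, so $e^{x_j\cdot s}=e^{x_{j1}u}$. Also,
\[
q(s)=Ms_1+2\pi\ii t=Mu+2\pi\ii(t+kMv_1),
\]
so $e^{-q(s)}=e^{-Mu}$. Consequently, $\lambda_j(s)=c_j\tau^{e_j}$ and $\phi(\tau)=f(s)$.

We have $s_1=M+y+2\pi\ii t/y+O(1/\rho)$. If $c_0$ is small, then $|z'-M|\le1$, and $z=2y+O(1)$. By \eqref{eq:far},
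\[
|\phi(\tau)|\le C\exp(-cL\rho^{-p}),\qquad\text{while}\qquad|\tau|\le e^{-c\rho}.
\]

Two different pairs give points with $|1-\tau/\tau'|\ge c/\rho$. If their values of $k$ differ, then the real parts of $u$ differ by at least $2\pi v_2-O(1/\rho)$. If their values of $k$ agree, then $|u-u'|\asymp|t-t'|/\rho$, which lies between $c/\rho$ and $d$ when $c_0$ is small.

\paragraph{Step 3: Interpolation.}
Enumerate the points as $\tau_i$, and let $P(\tau)=\prod_i(\tau-\tau_i)$. Since $\sum_i|\tau_i|\to0$, we have $|P|\ge1/2$ on the unit circle. The residue theorem gives
\[
\phi(0)=\sum_i\phi(\tau_i)\prod_{l\ne i}(1-\tau_i/\tau_l)^{-1}+\frac{P(0)}{2\pi\ii}\oint_{|\tau|=1}\frac{\phi(\tau)}{\tau P(\tau)}\,d\tau .
\]
Here $|P(0)|\le e^{-c\rho^3}$. Since $L=\rho^4$ and $1<p<2$,
\[
|G(0)|\le\exp(C\rho^2\log\rho-cL\rho^{-p})+Ce^{-c\rho^3}\le\exp(-c'L^{1-p/4}).
\]
By Lemma~\ref{lem:dual}, $\varepsilon_N\ge N^{-1/2}\exp\{c(\log N)^{1-p/4}\}$ for large $N$. Letting $p$ decrease to one proves (a). \qed

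\subsection{The lower bound for all arrays}

Choose the origin so that $x_{j1}\le0$ for all $j$. For $s=(z,0)$ with $|\arg z|<\pi/4$, we have $|\lambda_j(s)|\le c_j$. Apply (P1) and (P2) with $p=2$. At $z=L^{1/4}$, they give $|f(z,0)|\le Ce^{-c\sqrt L}$. At the same point, $\lambda_j\le Ce^{-\sqrt L/2}$. The gradient of $G$ is bounded near zero, by \eqref{eq:growth} and Cauchy's estimate. Hence $|G(0)|\le Ce^{-c\sqrt L}$, and Lemma~\ref{lem:dual} proves (c). \qed

\subsection{Collinear arrays and discarded locations}

This part uses polynomial approximation in one variable, as in Wu and Yang (2019). In both cases, $\lambda(S)$ contains $\{t\lambda^*:t\in I\}$ for some $\lambda^*$ and some nondegenerate compact interval $I$. For collinear traps, moving $s$ perpendicularly to their line multiplies all rates by a common nonconstant factor. For discarded locations, the scalar $\lambda(s)$ is positive, analytic, and tends to zero at infinity, so it is not constant on any disc.

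For $G\in\mathcal G_L$, put $\phi(t)=G(t\lambda^*)$. By \eqref{eq:growth}, its $l$th Taylor coefficient has modulus at most $(C/l)^{l/2}$. Its Taylor polynomial of degree $k=\lceil4L/\log L\rceil$ is therefore at most $2e^{-L}$ in modulus on $I$. Chebyshev's bound for the growth of a polynomial outside an interval gives $|G(0)|\le2C^ke^{-L}$. Lemma~\ref{lem:dual} now gives the lower bound in (d).

For the upper bound, let $Z$ be an individual's total count on the first occasion. Its conditional mean $\Lambda$ lies in a known interval $[\Lambda_-,\Lambda_+]\subset(0,\infty)$. With $k=\lfloor\log N/(4\log\log N)\rfloor$, put
\[
\psi(z)=1-z!\binom kz(-\Lambda_+)^{-z}.
\]
Then $\psi(0)=0$ and $|\psi|\le1+(Ck)^k\le1+N^{1/4}$. Moreover,
\[
|\E\{\psi(Z)\mid s\}-1|=e^{-\Lambda}(1-\Lambda/\Lambda_+)^k\le e^{-ck}.
\]
By Chebyshev's inequality, the sum of these weights has relative error at most $e^{-ck}+CN^{-1/4}$ with probability at least $3/4$. This proves (d). \qed

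\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Baer, B. R., Borchers, D. L., and Distiller, G. (2026). Capture history analysis for spatial wildlife surveys with detection times. arXiv:2607.28455.

Borchers, D. L. and Efford, M. G. (2008). Spatially explicit maximum likelihood methods for capture--recapture studies. \emph{Biometrics} 64, 377--385.

Cassels, J. W. S. (1957). \emph{An Introduction to Diophantine Approximation}. Cambridge University Press.

Cui, Y. and Tchetgen Tchetgen, E. J. (2024). Selective machine learning of doubly robust functionals. \emph{Biometrika} 111, 517--535.

Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. \emph{Journal of Algebraic Geometry} 1, 361--409.

Efford, M. G. (2004). Density estimation in live-trapping studies. \emph{Oikos} 106, 598--610.

Efford, M. G., Dawson, D. K., and Borchers, D. L. (2009). Population density estimated from locations of individuals on a passive detector array. \emph{Ecology} 90, 2676--2682.

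Efford, M. G. and Fewster, R. M. (2013). Estimating population size by spatially explicit capture--recapture. \emph{Oikos} 122, 918--928.

Huggins, R. M. (1989). On the statistical analysis of capture experiments. \emph{Biometrika} 76, 133--140.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Annals of Mathematical Statistics} 27, 887--906.

Levenberg, N. and Poletsky, E. A. (1999). Pluripolar hulls. \emph{Michigan Mathematical Journal} 46, 151--162.

Link, W. A. (2003). Nonidentifiability of population size from capture--recapture data with heterogeneous detection probabilities. \emph{Biometrics} 59, 1123--1130.

Liu, Y., Li, P., and Liu, Y. (2022). Penalized empirical likelihood estimation and EM algorithms for closed-population capture--recapture models. arXiv:2208.05635.

Liu, Y., Li, P., and Qin, J. (2017). Maximum empirical likelihood estimation for abundance in a closed population from capture--recapture data. \emph{Biometrika} 104, 527--543.

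Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. \emph{Annals of Statistics} 35, 917--930.

Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. \emph{Mathematische Zeitschrift} 195, 197--204.

Otis, D. L., Burnham, K. P., White, G. C., and Anderson, D. R. (1978). Statistical inference from capture data on closed animal populations. \emph{Wildlife Monographs} 62, 3--135.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Royle, J. A. and Young, K. V. (2008). A hierarchical model for spatial capture--recapture data. \emph{Ecology} 89, 2281--2289.

Seaton, A. E., Borchers, D. L., Groenenberg, M., and Stevenson, B. (2026). Spatial capture--recapture with penalized regression splines to flexibly model wildlife density and distribution. arXiv:2606.01932.

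Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. \emph{Proceedings of the National Academy of Sciences} 117, 16880--16890.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.

\endgroup
\end{document}
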